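\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}

\title{How Much a Faster Edge Server Can Hurt in Priority-Driven Mean-Field Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what happens to selfish users when the edge server (ES) of a priority-driven edge computing system is made faster. In the model of Aggarwal et al., each user equipment (UE) splits Poisson tasks with $K$ urgency flags between a local processor and the ES. Both servers are bufferless, exponential and preemptive, and the UE pays for power and for age of information (AoI). In the large-population limit, we determine the worst-case factor by which an $s$-fold speed-up, $s>1$, raises the equilibrium social cost. If each UE generates only one flag, then no UE is hurt for $K\le 2$, and the worst-case factor is exactly $s^2$ for $K\ge3$. If UEs generate several flags and the offered load is unrestricted, then the factor is unbounded for every $s>1$ and $K\ge2$, already with two types of UE. With three flags a speed-up can hurt all UEs at once, but in every population the cost of some type rises by a factor of at most $7/2$. These results hold for every choice of equilibria, and the examples extend to all mixed Nash equilibria of large finite systems.
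\end{abstract}

\section{Introduction}
A faster edge server (ES) is the most direct remedy for congestion in multi-access edge computing (MEC). If the user equipments (UEs) keep their offloading policies, more of their tasks are completed. Selfish UEs, however, adapt to the new server. Under priority service, this adaptation can move the congestion onto the least urgent tasks.

In this work, we quantify this effect in the game of Aggarwal, Bastopcu, Zaman, Ba\c{s}ar, Ulukus and Akar \cite{src}. Their tasks carry red, yellow or green flags, and each UE trades local power against the age of information (AoI). They compute mean-field equilibria (MFEs) and find numerically that a faster ES generally attracts more offloading. We ask whether this can be strengthened to a guarantee on cost. Table~\ref{tab:main} gives the answer for every number $K$ of flags and every speed-up $s>1$. The setting of \cite{src} is the bottom right entry.

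\begin{table}[h]
\centering
\caption{Supremum of (equilibrium social cost after an $s$-fold speed-up)/(cost before), over all populations, weights and ES capacities, in the mean-field limit.}
\label{tab:main}
\begin{tabular}{|l|c|c|c|}
\hline
 & $K=1$ & $K=2$ & $K\ge3$\\ \hline
Each UE generates one flag (Theorem~\ref{thm:single}) & $1$ & $1$ & $s^2$\\ \hline
UEs may generate all flags (Theorem~\ref{thm:multi}) & $1$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\end{table}

\textit{Related Work:} Mean-field offloading with AoI costs is also studied in \cite{agg24,agg25}. We take from \cite{agg24} the scaling in which the ES rate is proportional to the number of UEs. For tasks without flags, that paper observes numerically that the equilibrium load falls as the ES gets faster. The mean age at a bufferless priority server was found in \cite{kaul}, and age distributions under general preemption probabilities in \cite{dogan}. The inefficiency of AoI competition at a fixed server is analyzed in \cite{hao}.

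That extra capacity can hurt selfish users is Braess's paradox \cite{braess}. It occurs in queueing and loss networks \cite{cohen,bean}, and it can be unbounded in load balancing among finitely many decision makers \cite{kameda}. For identical nonatomic users with one origin and one destination, its size is at most $\lfloor n/2\rfloor$ on $n$ nodes \cite{rough}, and it cannot occur on series-parallel networks \cite{milch}. In the present game every task chooses between two parallel servers, and the paradox comes from the priorities. Our $s^2$ example builds on the Pigou--Knight--Downs effect \cite{arnott}, in which users with an outside option absorb added capacity. Priority service turns that neutral outcome into a loss for other users.

To our knowledge, these are the first bounds on a capacity paradox in AoI-based offloading. The contributions are: (1) the exact worst cases in Table~\ref{tab:main}, with the processor frequency chosen strategically as in \cite{src}; and (2) a proof that all UEs can be hurt together, but never all by more than a factor of $7/2$ (Theorem~\ref{thm:all}). Our examples compare the best equilibrium after the speed-up with the worst one before it. Hence no method of computing or selecting equilibria avoids them. Throughout, an equilibrium consists of globally optimal responses.

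\textit{Notation:} We write $[K]=\{1,\dots,K\}$, and $\exp(\beta)$ for an exponential random variable of rate $\beta$, equal to $\infty$ if $\beta=0$. When two equilibria are compared, primes mark the one with the faster ES.

\section{Problem Formulation}
We use the model of \cite{src} with $K$ flags. Flag $1$ is the most urgent, so red, yellow and green are flags $1$, $2$ and $3$. There are $N$ UEs of finitely many types $\phi$, and the fraction of type $\phi$ tends to $\pi_\phi>0$. A type has Poisson task rates $\lambda_k\ge0$, $k\in[K]$, a frequency cap $f>0$ and a power coefficient $\eta>0$. We omit the index $\phi$ when it is clear. A type is \emph{single-flag} if exactly one of its rates is positive.

A UE splits its tasks by independent coin flips. Its \emph{policy} $(a,m)$ consists of the rates $a_k\in[0,\lambda_k]$ sent to its local processor and the service rate $m\in[0,f]$ of that processor. It offloads at rates $x_k=\lambda_k-a_k$. The ES has service rate $N\sigma$, and we call $\sigma$ the \emph{capacity}.

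All service times are exponential, and no server has a buffer. An arriving task displaces a task of equal or lower urgency, and it is blocked by a more urgent one. Displaced and blocked tasks are lost. The power term of \cite{src} is
\begin{equation}\label{eq:power}
P(a,m)=\eta m^3\Big[1-\prod_{k\in[K]}\frac{m}{m+a_k}\Big],\qquad P(a,0)=0.
\end{equation}

\begin{problem}[$N$-UE game]\label{prob:N}
Each UE chooses $(a,m)$ to minimize
\[
P(a,m)+\sum_{k:\lambda_k>0}w_k\Delta_k^{(N)}.
\]
Here $\Delta_k^{(N)}$ is the average AoI of its flag-$k$ stream, and the weights $w_k>0$ are common to all UEs.
\end{problem}

The scalarization parameter $V$ of \cite{src} is absorbed in the weights. We allow $\eta=0$ only as an intermediate step in constructions.

\section{Average AoI Computation}
We first treat one server and then combine the two servers available to a UE.

\subsection{One Priority Server}
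\begin{lemma}\label{lem:server}
Let a tagged stream of rate $x>0$ use a server of rate $\mu$. Let $h$ be the total rate of more urgent tasks, and let $H\ge h+x$ be the total rate of tasks that are at least as urgent. The throughput of the tagged stream is $\theta=x\mu^2/((\mu+h)(\mu+H))$, and its stationary age $Z$ satisfies
\begin{equation}\label{eq:lst}
\mathbb E e^{-\tau Z}=\frac1{1+\tau\kappa(\tau)},\qquad
\kappa(\tau)=\frac{h}{\mu(\mu+h+\tau)}+\frac1\theta\Big(1+\frac{\tau}{\mu+H}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Generate completions by a Poisson clock of rate $\mu$. Its ticks cut time into i.i.d.\ slots. A tick completes the last arrival of the most urgent flag that appeared in its slot.

Call a slot successful if this task is tagged. The density of a success whose task arrives at time $\zeta$ after the start of the slot and $\xi$ before its end is $x\mu e^{-(\mu+h)\zeta-(\mu+H)\xi}$. Integrating and multiplying by $\mu$ gives $\theta$.

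Looking backward, $Z$ is the sum of an $\exp(\mu)$ time to the last tick, the lengths of the failed slots up to the first success, and the value of $\xi$ in that success. Summing the geometric series gives
\[
\mathbb E e^{-\tau Z}=\frac{\mu}{\mu+\tau}\cdot\frac{x\mu}{(\mu+h)(\mu+H+\tau)}
\Big[\frac{\tau}{\mu+\tau}+\frac{x\mu}{(\mu+h+\tau)(\mu+H+\tau)}\Big]^{-1},
\]
which simplifies to \eqref{eq:lst}.
\end{IEEEproof}

The mean age is $\kappa(0)$. For $H=h+x$, this is the formula of \cite{kaul}.

\subsection{The Large-Population Limit}
Let $X_k$ be the offloaded flag-$k$ rate per UE, and define
\begin{equation}\label{eq:q}
S_0=1,\qquad S_k=S_{k-1}+\frac{X_k}{\sigma},\qquad q_k=\frac1{S_{k-1}S_k}.
\end{equation}
By Lemma~\ref{lem:server}, $q_k$ is the probability that an offloaded flag-$k$ task is completed. For a policy $(a,m)$ with $m>0$, put
\[
h_k=\sum_{l<k}a_l,\qquad b_k=\frac{h_k+a_k}{m+h_k+a_k},\qquad b_0=0.
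\]
The UE's flag-$k$ throughputs at the ES and at the local processor are
\[
\beta_k=q_kx_k,\qquad \gamma_k=m(b_k-b_{k-1})=a_k(1-b_{k-1})(1-b_k).
\]
If $m=0$, we set $b_k=\gamma_k=0$.

\begin{theorem}\label{thm:aoi}
Let $N\to\infty$. Suppose that the offloaded rates per UE converge to $X$ and that the policy of a tagged UE converges to $(a,m)$. Then $\Delta_k^{(N)}$ converges in $(0,\infty]$ to
\begin{equation}\label{eq:age}
\Delta_k=\frac1{\beta_k+1/\kappa_k},\qquad
\kappa_k=\frac{h_k}{m(m+h_k+\beta_k)}+\frac{(m+h_k)(m+h_k+a_k+\beta_k)}{m^2a_k},
\end{equation}
where $1/\kappa_k=0$ if $ma_k=0$.
\end{theorem}

\begin{IEEEproof}
The age at the UE is the minimum of the ages produced by its two servers. These are independent by Poisson splitting. By \eqref{eq:lst}, the ES age converges in law to $\exp(\beta_k)$, and the local age converges in law to the local age $L$ of the limit policy. Here $L=\infty$ if $ma_k=0$. Both means converge as well.

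If one limit mean is finite, that sequence is uniformly integrable and dominates the minimum. If neither is finite, Fatou's lemma gives $\Delta_k^{(N)}\to\infty$. In both cases the limit is
\begin{equation}\label{eq:int}
\Delta_k=\int_0^\infty e^{-\beta_kt}\,\mathbb P(L>t)\,dt.
\end{equation}
Applying \eqref{eq:lst} to $L$ at $\tau=\beta_k$ gives \eqref{eq:age}.
\end{IEEEproof}

For $k=1$, \eqref{eq:age} is the limit of the red-task formula in \cite[Theorem~2]{src}. Since $1/\kappa_k\le\gamma_k\le\min\{a_k,m\}$, the function $1/\Delta_k$ is continuous in the policy and in $q$.

\begin{lemma}\label{lem:basic}
The ages \eqref{eq:age} and the power \eqref{eq:power} have the following properties.
\begin{enumerate}
\item[(a)] $\frac34\beta_k+(1-b_k^2/4)\gamma_k\le1/\Delta_k\le\beta_k+\gamma_k$, and $\eta(\sum_k\gamma_k)^3\le P\le\eta m^3$.
\item[(b)] If $c\ge1$ and $q_k$ is replaced by $q_k'\ge q_k/c$, then $\Delta_k$ grows by a factor of at most $c$.
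\item[(c)] Setting $a_k=0$ increases neither $P$ nor the age of another flag.
\item[(d)] Let $h_k=0$, $m>0$ and $q_k<1$, and drop the index $k$. The age has a unique minimizer in $x$, namely the projection onto $[0,\lambda]$ of
\begin{equation}\label{eq:br}
\frac{\lambda+m-\sqrt{m^2/q+m\lambda}}{1-q}.
\end{equation}
With $\ell=\lambda/m$, the minimizer is $0$ if and only if $1/q\ge1+\ell+\ell^2$. It is $\lambda$ if and only if $1/q\le1+q\ell$. For $q=1$, the unique minimizer is $\lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) If $\gamma_k>0$, then
\[
1\le\gamma_k\kappa_k\le1+\frac{\beta_k(1-b_k)+\gamma_kb_{k-1}}{m}.
\]
Using $1/(1+t)\ge1-t$, we obtain
\[
\frac1{\kappa_k}\ge\gamma_k-(b_k-b_{k-1})\big[\beta_k(1-b_k)+\gamma_kb_{k-1}\big]
\ge\gamma_k-\frac{\beta_k}4-\frac{\gamma_kb_k^2}4.
\]
The case $\gamma_k=0$ is immediate. For the power, the bracket in \eqref{eq:power} lies in $[b_K,1]$, and $\sum_k\gamma_k=mb_K$.

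(b) Replace $\beta_k$ by $\beta_k/c$ in \eqref{eq:int}, rescale $t$, and use $\mathbb P(L>ct)\le\mathbb P(L>t)$.

(c) The power increases with $a_k$, and $\kappa_l$ increases with $h_l$.

(d) Here $1/\Delta=qx+m(\lambda-x)/(m+\lambda-(1-q)x)$. Its derivative in $x$ is
\[
q-\frac{m(m+q\lambda)}{(m+\lambda-(1-q)x)^2}.
\]
For $q<1$ this is strictly decreasing and vanishes at \eqref{eq:br}. Its signs at $0$ and $\lambda$ give the two thresholds. For $q=1$ it is positive.
\end{IEEEproof}

\section{The Mean-Field Game}
\begin{problem}[Generic UE]\label{prob:mf}
Given $q$, a UE of type $\phi$ minimizes
\[
J(a,m;q)=P(a,m)+\sum_{k:\lambda_k>0}w_k\Delta_k,
\]
with $\Delta_k$ given by \eqref{eq:age}.
\end{problem}

An \emph{MFE} is a family of distributions $\nu_\phi$ on policies that satisfies two conditions.
\begin{enumerate}
\item \textit{Optimality:} $\nu_\phi$ is supported on the minimizers of Problem~\ref{prob:mf}.
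\item \textit{Consistency:} $q$ is given by \eqref{eq:q} with $X_k=\sum_\phi\pi_\phi\int x_k\,d\nu_\phi$.
\end{enumerate}
Point masses give equilibria in which each type uses one policy, as in \cite{src}. We allow distributions because Problem~\ref{prob:mf} is not convex. We write $J_\phi$ for the equilibrium cost of type $\phi$, and $\bar J=\sum_\phi\pi_\phi J_\phi$ for the \emph{social cost}.

Since $\kappa_k$ increases with $h_k$, Lemma~\ref{lem:basic}(c),(d) give
\begin{equation}\label{eq:thin}
1/q_k\le1+q_k\lambda_k/f\quad\Longrightarrow\quad\text{every optimal policy has }a_k=0.
\end{equation}
For fixed arrival rates and capacity, all feasible $q_k$ are bounded away from zero. Hence a type with sufficiently small $f>0$ offloads everything and pays $\sum_{k:\lambda_k>0}w_k/(q_k\lambda_k)$. We call such a type \emph{thin}.

\begin{lemma}\label{lem:limit}
(a) An MFE exists, and Problem~\ref{prob:N} has a mixed Nash equilibrium (NE) for every $N$.

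(b) Consider either a sequence of mixed NEs with $N\to\infty$, or a sequence of MFEs along which the coefficients $\eta_\phi$ converge to nonnegative limits. Along a subsequence, the average costs of the types converge to the costs $J_\phi$ of an MFE of the limit game.
\end{lemma}

\begin{IEEEproof}
(a) Map $X$ to the $\pi$-weighted sum of the convex hulls of the types' optimal offloading vectors. By continuity of the cost, this map has a closed graph. Kakutani's theorem gives an MFE.

In the finite game, a policy with $x_k+\gamma_k<c$ for a generated flag has age at least $1/(2c)$. For small $c$, it is therefore dominated by full offloading. On the compact set of remaining policies, the costs are finite and continuous, by the argument for Theorem~\ref{thm:aoi}. A game with compact metric strategy sets and continuous costs has a mixed NE \cite{glick}.

(b) Pass to a subsequence on which the strategies, averaged within each type, converge weakly to $\nu_\phi$. The offloaded rates per UE converge to the corresponding $X$. For NEs this holds in probability, because the UEs randomize independently over bounded rates.

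A fixed deviation with $x_k>0$ for all generated flags has bounded cost, which converges to $J(\cdot\,;q)$. Such deviations are dense. If $J_\phi^n$ is the average cost along the sequence, then Theorem~\ref{thm:aoi}, continuity and Fatou's lemma give
\[
\int J\,d\nu_\phi\le\liminf_nJ_\phi^n\le\limsup_nJ_\phi^n\le\min J.
\]
Thus equality holds throughout, and $\nu$ is an MFE.
\end{IEEEproof}

Consequently, each example below also holds for the type-averaged costs of all mixed NEs once $N$ is large. For a fixed population and fixed capacities, each upper bound holds for these costs up to a factor $1+o(1)$.

\section{The Effect of a Faster Edge Server}
We now compare an MFE at capacity $\sigma$ with an MFE at capacity $s\sigma$, where $s>1$.

\subsection{UEs with One Flag}
\begin{theorem}\label{thm:single}
Suppose that all types are single-flag.
\begin{enumerate}
\item[(a)] For every pair of MFEs, $J_\phi'\le J_\phi$ if $\phi$ generates flag $1$ or flag $2$, and $J_\phi'\le s^2J_\phi$ for every $\phi$.
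\item[(b)] For $K\ge3$, any weights and any $\varepsilon>0$, there are three single-flag types and a capacity $\sigma$ such that $\bar J'>(s^2-\varepsilon)\bar J$ for every pair of MFEs.
\end{enumerate}
\end{theorem}

The upper bound rests on the following monotonicity property. Its proof must allow for the nonconvex cost and for a simultaneous change of frequency.

\begin{lemma}\label{lem:mono}
For a single-flag type with $\eta>0$, let $(a,m)$ be optimal at $q$ and let $(a',m')$ be optimal at $q'$, where $0<q<q'\le1$. Then $a'\le a$.
\end{lemma}

\begin{IEEEproof}
Measure rates in units of $\lambda$ and rescale the cost. It becomes $P+w\Delta$ with $w>0$, $a\in[0,1]$, and
\[
P=\frac{am^3}{a+m},\qquad \Delta=\frac{D}{z(m+\beta)},\qquad \beta=q(1-a),\quad z=a+\beta,\quad D=m+z.
\]
Put
\[
Q=m(m+q)-qD^2=m(m+\beta)-q(D^2-am).
\]
Then $Q$ is nonincreasing in $a$, and
\begin{gather*}
-\partial_a\Delta=\frac{Q}{z^2(m+\beta)^2},\qquad -\partial_m\Delta=\frac{a}{z(m+\beta)^2},\\
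\partial_aP=\frac{m^4}{(a+m)^2},\qquad \partial_mP=\frac{am^2(3a+2m)}{(a+m)^2}.
\end{gather*}
For $a,m>0$, define $\Lambda_a=-w\,\partial_a\Delta/\partial_aP$ and $\Lambda_m=-w\,\partial_m\Delta/\partial_mP$.

Suppose that $a'>a$. Then $m'>0$, since otherwise $a'=0$ would be better. As $a'$ can be decreased, $\Lambda_a\ge1$ and hence $Q>0$ at $(a',m',q')$. If $a=0$, the frequency $m$ is irrelevant and we take $m=0$.

\textit{Case 1: $m\le m'$.} Let $U(r)=\Delta(a,m;r)-\Delta(a',m';r)$. Adding the two optimality inequalities gives $U(q)\le U(q')$.

Write $U(r)$ as the integral of $-\partial_m\Delta$ from $(a,m)$ to $(a,m')$, plus the integral of $-\partial_a\Delta$ from $(a,m')$ to $(a',m')$. The first integrand is nonincreasing in $r$. The second, at the point $(\alpha,m';r)$, equals
\[
\frac1{z^2(m'+\beta)}\Big[m'-\frac{r}{m'+\beta}\,(D^2-\alpha m')\Big].
\]
The prefactor is nonincreasing in $r$. The bracket is strictly decreasing in $r$, and it is positive at $r=q'$ because $Q>0$ there for $\alpha\le a'$. Hence $U(q)>U(q')$, a contradiction.

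\textit{Case 2: $m>m'$.} Now $0<a<1$. Define
\[
\Psi=\frac{\Lambda_a}{\Lambda_m}=\frac{Q(3a+2m)}{m^2z},\qquad F=Q-\frac{m^2z}{3a+2m}.
\]
Then $F$ has the sign of $\Psi-1$. We will use the inequality
\begin{equation}\label{eq:key}
(3a+2m)(m+q)\ge2m(a+m+q)\ge2mD\ge2mz,
\end{equation}
which holds at every point.

We first show that $\Psi(a',m,q)>1$. Since $m'<m\le f$, the frequency $m'$ can be increased. Thus $\Lambda_m\le1\le\Lambda_a$ at $(a',m',q')$, so $F(a',m',q')\ge0$. The function $F$ is concave in $q$ and positive at $q=0$. Hence $F(a',m',q)>0$.

Because $D\ge m+q$, we have $Q\le(m+q)(m-qD)$. At any point where $F\ge0$, it follows that
\[
\partial_mF>q+2(m-qD)-\frac{2mz}{3a+2m}\ge q\Big(1-\frac{2mz}{(3a+2m)(m+q)}\Big)\ge0.
\]
So $F$ stays positive as the frequency rises from $m'$ to $m$, and $\Psi(a',m,q)>1$.

We now show that $\Psi(a',m,q)\le1$. At $(a,m,q)$, optimality gives $\Lambda_a=1\le\Lambda_m$ and the second-order condition $\partial_a\log\Lambda_a\le0$. In particular, $Q>0$ and $\Psi\le1$ there. Put
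\[
v=-\frac{\partial_aQ}{Q}=\frac{2q(1-q)D}{Q},\qquad y=\frac{1-q}{z}.
\]
Since $\partial_a\log\Lambda_a=-v+2/(a+m)-2y+2q/(m+\beta)$, we get
\begin{equation}\label{eq:v1}
v\ge\frac2{a+m}-2y.
\end{equation}
Next, $\Psi\le1$ and \eqref{eq:key} give $Q\le m^2z/(3a+2m)\le m(m+q)/2$. Hence $2qD^2\ge m(m+q)$, and
\begin{equation}\label{eq:v2}
v\ge y\,\frac{(m+q)(3a+2m)}{mD}\ge2y.
\end{equation}
Averaging \eqref{eq:v1} and \eqref{eq:v2} with weights $3/4$ and $1/4$ gives
\[
v\ge\frac{3}{2(a+m)}-y\ge\frac3{3a+2m}-y.
\]
Therefore, at $(a,m,q)$,
\[
\partial_a\log\Psi=-v+\frac{3q-2m(1-q)}{(3a+2m)z}\le0.
\]
As $a$ increases with $Q>0$, the quantity $v$ is positive and nondecreasing. The last fraction is either negative or nonincreasing. So $\Psi$ is nonincreasing until $Q$ reaches zero, and it is nonpositive afterwards. Thus $\Psi(a',m,q)\le1$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
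(a) By Lemma~\ref{lem:mono}, $q_k'>q_k$ implies $X_k'\ge X_k$, and $q_k'<q_k$ implies $X_k'\le X_k$.

We show by induction that $S_k/s\le S_k'\le sS_k$. This holds for $k=0$. Assume it for $k-1$.
\begin{itemize}
\item If $S_k'>sS_k$, then $q_k'<q_k$. Hence $S_k'\le sS_{k-1}+X_k/(s\sigma)\le sS_k$, a contradiction.
\item If $S_k'<S_k/s$, then $q_k'>q_k$. Hence $S_k'\ge S_{k-1}/s+X_k/(s\sigma)=S_k/s$, a contradiction.
\end{itemize}
Thus $q_k'\ge q_k/s^2$ for all $k$.

Moreover, $S_{k-1}'\le S_{k-1}$ implies $q_k'\ge q_k$. Otherwise $X_k'\le X_k$, which gives $S_k'\le S_k$ and so $q_k'\ge q_k$ after all. For $k=1$, this yields $q_1'\ge q_1$, that is, $S_1'\le S_1$. For $k=2$, it then yields $q_2'\ge q_2$. A UE can keep its old policy, so Lemma~\ref{lem:basic}(b) proves both claims.

(b) Let $\sigma=1$, fix $n>0$, and put $\ell=n+1$ and $C=1+\ell+\ell^2$. Take three types of mass $1/3$:
\begin{itemize}
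\item a thin flag-$1$ type of rate $3n$;
\item a flag-$2$ type of rate $\ell M$, with $f=M$ and, for now, $\eta=0$;
\item a thin flag-$3$ type of rate $1/M$.
\end{itemize}
Then $S_1=1+n$ and $S_1'=1+n/s$. The second type offloads the amount in Lemma~\ref{lem:basic}(d) with $m=M$. This amount is $M\chi(q_2)$, where $\chi$ is continuous, does not depend on $M$, and is positive exactly when $q_2>1/C$.

At either capacity, $q_2\le1/C$ would give $X_2=0$ and $1/q_2\le(1+n)^2<C$, which is impossible. Hence $S_1S_2<C$. So $X_2$ is bounded as $M\to\infty$, which forces $q_2\to1/C$. It follows that $S_2,S_3\to C/S_1$, and likewise $S_2',S_3'\to C/S_1'$.

The third type pays $w_3MS_2S_3$, while the costs of the other types stay bounded. Therefore, uniformly over the MFEs,
\[
\frac{\bar J'}{\bar J}\longrightarrow\Big(\frac{1+n}{1+n/s}\Big)^2.
\]
The right side tends to $s^2$ as $n\to\infty$. Choose $n$ large, then $M$ large, and finally $\eta>0$ small, using Lemma~\ref{lem:limit}(b).
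\end{IEEEproof}

\subsection{UEs with Several Flags}
When flags share a local processor, no bound in terms of $s$ is possible. In the example below, a UE's red tasks block almost all of its yellow tasks locally, so keeping the yellow tasks costs little power. After the speed-up, a few more red tasks are offloaded. The yellow tasks then cost more power than they are worth, and almost all of them move to the ES.

\begin{theorem}\label{thm:multi}
Let $K\ge2$, $s>1$, $C>1$ and $\varepsilon\in(0,1)$. There are weights $w_1\ge\dots\ge w_K$, a capacity $\sigma$ and two types, both generating all $K$ flags, with the following property. For every pair of MFEs, $\bar J'>C\bar J$, and $J_\phi'>CJ_\phi$ for a type of mass $1-\varepsilon$.
\end{theorem}

\begin{IEEEproof}
We use three parameters $M$, $n$ and $\delta$. Let $w_1=1$, $w_2=\delta$, and $w_k=\delta^2$ for $k\ge3$.
\begin{itemize}
\item Type I has mass $\varepsilon$, rates $(2n,Mn,1,\dots,1)$, $f=1$ and $\eta=\delta n^3$.
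\item Type II has mass $1-\varepsilon$, is thin, and has rates $(1,\dots,1,\delta^3)$.
\end{itemize}
The two capacities are $\varepsilon u/n$, with $u=s^{-1/2}$ and $u=s^{1/2}$. We first let $\delta\to0$ and then let $n\to\infty$, along arbitrary convergent subsequences of arbitrary MFEs.

\textit{Step 1: the limit $\delta\to0$.} Let $(a,m)$ be a limit point of optimal policies of type I. Compare with a policy that minimizes $\Delta_1$ and offloads every other flag. Its remaining costs are $O(\delta)$, so $(a_1,m)$ minimizes $\Delta_1$.

Type II alone makes $S_1$ at least a constant times $n$. For large $n$, therefore, $1/q_1>1+2nq_1$. By Lemma~\ref{lem:basic}(d), the minimizer has $a_1>0$, and hence $m=1$ and
\begin{equation}\label{eq:red}
x_1=\Big[\frac{2n+1-\sqrt{S_1+2n}}{1-1/S_1}\Big]^+,\qquad S_1=\frac{nx_1}{u}+O(n).
\end{equation}

Next compare with policies that keep $(a_1,m)$, change $a_2$, and offload all flags $k\ge3$. These flags then cost $O(\delta^2)$. Divide the comparison by $\delta$ and use Lemma~\ref{lem:basic}(c). In the limit, $a_2$ minimizes
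\[
W(a_2)=\Delta_2-\frac{n^3}{A(1+a_2)}\quad\text{over }[0,Mn],\qquad A=1+a_1.
\]

\textit{Step 2: flag 1 as $n\to\infty$.} We have $S_1=O(n^2)$. If $S_1/n^2\to\alpha^2$ with $\alpha\ge0$, then \eqref{eq:red} gives $u\alpha^2=(2-\alpha)^+$. So $\alpha$ is the positive root of
\[
u\alpha^2+\alpha=2,
\]
and $A/n\to\alpha$. The root is $\alpha_0>1$ for the slower ES and $\alpha_1<1$ for the faster one.

\textit{Step 3: flag 2 as $n\to\infty$.} We have $\beta_2\le Mn/S_1^2=O(n^{-3})$. The subtracted term in $W$ is $O(n^2)$, and $W(Mn)=O(n)$. Hence every minimizer has $\Delta_2=O(n^2)$, and in particular $a_2>0$. Every $a_2\ge1$ also has $\Delta_2=O(n^2)$.

At all these points, $\Delta_2=\kappa_2(1-\beta_2\Delta_2)=(1+O(1/n))(A+A^2/a_2)$. Thus, uniformly over them,
\[
W(a_2)=A+O(1)+n^2\Big(\frac{\alpha^2+o(1)}{a_2}-\frac{\alpha^{-1}+o(1)}{1+a_2}\Big).
\]
Put $c=\alpha^2-\alpha^{-1}$.
\begin{itemize}
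\item For the slower ES, $c>0$. A minimizer has $W(a_2)\ge A-O(1)+(c+o(1))n^2/a_2$, while $W(Mn)=A+(c+o(1))n/M$. Hence $a_2/n\to M$, that is, $x_2=o(n)$.
\item For the faster ES, $c<0$ and $W(\sqrt n)=(c+o(1))n^{3/2}$. Since $W(a_2)\ge-n^3/(Aa_2)$, every minimizer has $a_2=O(\sqrt n)$. Hence $x_2/n\to M$.
\end{itemize}

\textit{Step 4: the costs.} All other streams add only $O(n)$ to the loads. For the slower ES, $S_k/n^2\to\alpha_0^2$ for every $k\ge1$. For the faster ES, $S_1'/n^2\to\alpha_1^2$, and $S_k'/n^2\to\alpha_1^2+M/\sqrt s$ for $k\ge2$. Therefore
\[
\lim\frac{q_K}{q_K'}\ge\frac{\alpha_1^2M}{\alpha_0^4\sqrt s},
\]
where $\alpha_0$ and $\alpha_1$ depend only on $s$.

As $\delta\to0$, the term $w_K/(q_K\delta^3)$ in the cost of type II diverges. All other cost terms of both types stay bounded. So both cost ratios in the theorem have the same limit points as $q_K/q_K'$. Choose $M$ large, then $n$ large, and finally $\delta$ small.
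\end{IEEEproof}

Heavy offered load is necessary for such an example. If $\bar\lambda$ is the mean total task rate per UE, then Lemma~\ref{lem:basic}(b) always gives $J_\phi'\le(1+\bar\lambda/(s\sigma))^2J_\phi$.

The product form in \eqref{eq:power} is not essential. All our results also hold for $P=\eta m^3b_K$, which uses the exact busy fraction. The only change is in the last proof, where we take $\eta=\delta n^2$. Minimizers in Step~3 then have $\Delta_2=O(n)$, so $a_2/n$ is bounded away from zero, and
\[
W(nt)/n\to\alpha+\frac{\alpha^2}{t}-\frac1{\alpha+t}.
\]
This limit is minimized at $t=M$ if $\alpha>1$, and at $t=\min\{M,\alpha^2/(1-\alpha)\}$ if $\alpha<1$. The added load is again unbounded in $M$.

\subsection{Harm to All UEs at Once}
Both constructions above concentrate the harm on one type. Harm to every type is possible, but its size is limited.

\begin{theorem}\label{thm:all}
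(a) For every population, every $K$, every $s>1$ and every pair of MFEs, some type has $J_\phi'\le\frac72J_\phi$. In particular, this bound holds for identical UEs.

(b) For $K=3$ and $s=7/6$, there is a population of identical UEs with $\bar J'>\bar J$ for every pair of MFEs.
\end{theorem}

\begin{IEEEproof}
(a) We construct a static policy with prescribed throughputs, a device used for AoI scheduling in \cite{kadota}.

Let $\underline q_k$ be the success probabilities at capacity $\sigma$ when every task is offloaded. Then $q_k\ge\underline q_k$ and $q_k'\ge\underline q_k$. The total ES throughput $\sum_kq_kX_k=\sigma(1-1/S_K)$ increases with the load. Hence some type satisfies
\begin{equation}\label{eq:type}
\sum_kq_k\bar x_k\le\sum_k\underline q_k\lambda_k,
\end{equation}
where bars denote averages under its distribution in the slower MFE.

For this type, put $y_k=q_k\bar x_k+\bar\gamma_k\le\lambda_k$ and $\Gamma=\sum_k\bar\gamma_k\le f$. Lemma~\ref{lem:basic}(a) and Jensen's inequality give
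\begin{equation}\label{eq:old}
J_\phi\ge\eta\Gamma^3+\sum_{k:\lambda_k>0}\frac{w_k}{y_k}.
\end{equation}
By Lemma~\ref{lem:basic}(c), every optimal policy has $\Delta_k\le1/(q_k\lambda_k)$. Hence $y_k\ge q_k\lambda_k$. So $d_k=y_k-\underline q_k\lambda_k$ lies in $[0,\lambda_k]$, and \eqref{eq:type} gives $\sum_kd_k\le\Gamma$.

If $\Gamma=0$, full offloading costs at most $J_\phi$ at the faster ES. Otherwise, consider the policy
\[
m=\Gamma,\qquad b_k=\frac{3}{10\Gamma}\sum_{l\le k}d_l\le\frac3{10},\qquad
a_k=\frac{3d_k/10}{(1-b_{k-1})(1-b_k)}\le\frac{30}{49}\lambda_k.
\]
The rates telescope to $\sum_{l\le k}a_l=mb_k/(1-b_k)$, so these $b_k$ agree with their definition in Section~III. At the faster ES, this policy has $\gamma_k=\frac3{10}d_k$ and $\beta_k\ge\frac{19}{49}\underline q_k\lambda_k$. By Lemma~\ref{lem:basic}(a), its power is at most $\eta\Gamma^3$, and
\[
\frac1{\Delta_k}\ge\frac34\cdot\frac{19}{49}\,\underline q_k\lambda_k+\frac{391}{400}\cdot\frac3{10}\,d_k\ge\frac27\,y_k.
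\]
Comparison with \eqref{eq:old} proves the claim.

(b) Take unit weights, $f=1$, rates $(3\epsilon,\epsilon,2\epsilon)$, capacities $6$ and $7$, and first $\eta=0$. Every feasible load has $1/q_1\le1+\epsilon/2$ and $1/q_3\le1+5\epsilon/3+O(\epsilon^2)$. For small $\epsilon$, \eqref{eq:thin} therefore shows that flags $1$ and $3$ are fully offloaded. With $x=X_2$,
\[
\frac1{q_2}=1+\frac{6\epsilon+x}{\sigma}+O(\epsilon^2),\qquad
\frac1{q_3}=1+\frac{8\epsilon+2x}{\sigma}+O(\epsilon^2).
\]
For flag $2$, both thresholds in Lemma~\ref{lem:basic}(d) equal $1+\epsilon+O(\epsilon^2)$. Hence $x=O(\epsilon^2)$ at $\sigma=6$, and $x=\epsilon-O(\epsilon^2)$ at $\sigma=7$. In both cases $\Delta_2=1/\epsilon+1+O(\epsilon)$.

The speed-up changes $\Delta_1$ by $1/7-1/6$ and $\Delta_3$ by $5/7-2/3+O(\epsilon)$. So the cost rises by $1/42+O(\epsilon)$. Fix a small $\epsilon$, and use Lemma~\ref{lem:limit}(b) to make $\eta$ positive.
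\end{IEEEproof}

The relative increase in part (b) is small, and we do not claim that $7/2$ is the best constant.

\section{Performance Evaluation}
The effect in Theorem~\ref{thm:single} is already substantial far from the extremal parameters. Take three single-flag types of equal mass:
\begin{itemize}
\item thin red UEs of rate $9$;
\item yellow UEs of rate $120$, with $f=60$ and $\eta\to0$;
\item thin green UEs of vanishing rate.
\end{itemize}
Then $S_1=1+3/\sigma$. By \eqref{eq:br}, at the capacities in Table~\ref{tab:num}, $c=1/q_2$ solves
\[
c=S_1\Big(S_1+\frac{20c\,(3-\sqrt{c+2})}{\sigma(c-1)}\Big),
\]
and $1/q_3=(c/S_1)^2$. The green AoI is proportional to $1/q_3$. Red and yellow tasks gain from every upgrade in the table. Doubling the capacity from $2$ to $4$ raises the green AoI by about $36\%$. Even a sixfold speed-up leaves it above its initial value.

\begin{table}[h]
\centering
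\caption{Equilibrium inverse success probabilities, from the numerical solution of the scalar equation above.}
\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Capacity $\sigma$ & 2 & 4 & 6 & 12 & 20\\ \hline
$1/q_1$ (red) & 2.50 & 1.75 & 1.50 & 1.25 & 1.15\\ \hline
$1/q_2$ (yellow) & 6.9 & 5.6 & 4.8 & 3.5 & 2.8\\ \hline
$1/q_3$ (green) & 7.6 & 10.3 & 10.1 & 7.8 & 5.9\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how much a faster ES can raise the equilibrium social cost in the mean-field limit of the priority-driven offloading game. For single-flag UEs, the two most urgent flags are never hurt, and the worst case with three or more flags is the square of the speed-up. When UEs generate several flags, as in \cite{src}, any fixed speed-up can cause unbounded harm at sufficiently high load. Equivalently, there are systems in which slightly slowing the ES improves on every equilibrium by an arbitrarily large factor. The largest factor by which all types can be hurt together exceeds $1$ and is at most $7/2$. Its exact value remains open.

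\begin{thebibliography}{99}
\bibitem{src} S. Aggarwal, M. Bastopcu, M. A. uz Zaman, T. Ba\c{s}ar, S. Ulukus, and N. Akar, ``Fully decentralized computation offloading in priority-driven edge computing systems,'' arXiv:2501.05660, 2025.
\bibitem{agg24} S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Ba\c{s}ar, ``Fully decentralized task offloading in multi-access edge computing systems,'' arXiv:2404.02898, 2024.
\bibitem{agg25} S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Ba\c{s}ar, ``Distributed offloading in multi-access edge computing systems: A mean-field perspective,'' arXiv:2501.18718, 2025.
\bibitem{kaul} S. K. Kaul and R. D. Yates, ``Age of information: Updates with priority,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{dogan} O. Dogan and N. Akar, ``The multi-source probabilistically preemptive M/PH/1/1 queue with packet errors,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 11, 2021.
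\bibitem{hao} S. Hao and L. Duan, ``Regulating competition in age of information under network externalities,'' arXiv:1904.01841, 2019.
\bibitem{braess} D. Braess, ``\"Uber ein Paradoxon aus der Verkehrsplanung,'' \emph{Unternehmensforschung}, vol. 12, 1968.
\bibitem{cohen} J. E. Cohen and F. P. Kelly, ``A paradox of congestion in a queuing network,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
\bibitem{bean} N. G. Bean, F. P. Kelly, and P. G. Taylor, ``Braess's paradox in a loss network,'' \emph{J. Appl. Probab.}, vol. 34, 1997.
\bibitem{kameda} H. Kameda and O. Pourtallier, ``Paradoxes in distributed decisions on optimal load balancing for networks of homogeneous computers,'' \emph{J. ACM}, vol. 49, 2002.
\bibitem{rough} T. Roughgarden, ``On the severity of Braess's paradox: Designing networks for selfish users is hard,'' \emph{J. Comput. Syst. Sci.}, vol. 72, 2006.
\bibitem{milch} I. Milchtaich, ``Network topology and the efficiency of equilibrium,'' \emph{Games Econ. Behav.}, vol. 57, 2006.
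\bibitem{arnott} R. Arnott and K. Small, ``The economics of traffic congestion,'' \emph{American Scientist}, vol. 82, 1994.
\bibitem{glick} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.
\bibitem{kadota} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.
\end{thebibliography}

\end{document}
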